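\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\skips}[1]{\mathtt{skip[}#1\mathtt{]}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{Round-Optimal One-Ported Broadcast from Any Initial Distribution
  of Blocks with Applications to Irregular All-Broadcast and
  Reduce-Scatter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We determine exactly how many communication rounds it takes to
  finish a broadcast from an arbitrary state. The network is fully
  connected, and in a round each of the $p$ processors can send one
  block and receive one block. At the start, $n$ equal-sized,
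  indivisible blocks are distributed in any known way, with any amount
  of replication. At the end, all processors must have all blocks. Let
  $h(X)$ be the number of processors that start with at least one
  block from a set $X$. We prove that the optimal number of rounds is
  the maximum of $|X|-1+\ceiling{\log_2(p/h(X))}$ over all non-empty
  $X$ with $h(X)<p$. An optimal schedule can be computed in polynomial
  time, and network coding cannot save a round. For even $p$, pairwise
  exchanges suffice.

  The result shows that the skips of Tr\"aff's circulant broadcast
  graphs are the thresholds in a Hall-type condition that is both
  necessary and sufficient. It contains the classical bound of
  $n-1+\ceiling{\log_2 p}$ rounds for one root, and it tells how fast
  an interrupted broadcast can be completed. When $n$ blocks are
  divided among $k<p$ processors, each getting at least one,
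  all-broadcast takes exactly $n-1+\ceiling{\log_2(p/k)}$ rounds,
  however uneven the division. So does the corresponding
  reduce-scatter operation with a commutative operator. For these two
  problems we give schedules that are computed in $O(p)$ steps per
  round. Our schedules choose communication partners according to the
  input, and do not use a fixed circulant graph.
\end{abstract}

\section{Introduction}

Broadcasting large data in a message-passing system is done by cutting
the data into blocks and pipelining the blocks. We consider $p$ fully
connected, one-ported processors that communicate in rounds. In a
round, every processor may send one block to some processor and receive
one block from a possibly different processor. If all $n$ blocks start
at a single root, then $n-1+q$ rounds, $q=\ceiling{\log_2 p}$, are
necessary and sufficient. Several constructions achieve
this~\cite{BKS00,Jia09,KC95,MWW08,TR08}, and for even $p$ it can be
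done with pairwise exchanges only~\cite{BKS00}.

Tr\"aff~\cite{Traff24} computes such schedules in $O(\log p)$ steps per
processor. His construction has two ingredients. The \emph{skips}
$\skips{0},\ldots,\skips{q}=p$ arise from $p$ by halving and rounding
up, and define a circulant communication graph. The \emph{baseblocks}
assign one of $q+1$ block indices to each processor. In effect, a phase
of $q$ rounds then takes every processor from its one baseblock to all
$q+1$ blocks, without a wasted round.

The baseblocks are one carefully made assignment. Which other
assignments could be completed in $q$ rounds? More generally, suppose
that we stop a broadcast, remove some processors, add others, and are
left with some arbitrary distribution of the blocks. How many rounds
are still needed? The question includes the irregular all-broadcast
problem (\textsf{MPI\_Allgatherv}), where different processors
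contribute different numbers of blocks.

In this paper, we answer the question for every distribution, and the
answer is given by the skips. A distribution can be completed in $q$
rounds if and only if no processor lacks more than $q$ blocks and, for
$1\leq i\leq q$, any $i$ blocks are between them known to at least
$\skips{i-1}$ processors. The same holds for any other number of rounds,
with the thresholds shifted. Necessity is the familiar doubling
argument, applied to every set of blocks. Our contribution is that
these exponentially many bounds can always be met by a single schedule,
that this schedule only copies blocks, and that it can be found in
polynomial time.

We know of no earlier exact solution for arbitrary distributions. The
closest results are the following. For irregular all-broadcast, the
algorithm in~\cite{Traff24} cuts every contribution into the same number
of pieces and packs pieces from all contributors into each message. It
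pays $q-1$ extra rounds regardless of the number of contributors. The
pipelined ring of Tr\"aff et al.~\cite{TRS08} sends whole blocks, and
is optimal when all processors contribute. With $k$ contributors, a ring
needs on the order of $p/k$ rounds just to reach every processor.
Mundinger, Weber and Weiss~\cite{MWW08} treat several sources with
disjoint, infinitely divisible files. In the half-duplex model, where a
processor cannot send and receive at once, Khuller, Kim and
Wan~\cite{KKW06} solve multi-source broadcast to within three rounds of
the optimum. The generalization in which each block has its own set of
destinations is NP-hard in that model~\cite{KKW04}. Courtade and
Wesel~\cite{CW12} allow arbitrary initial distributions, but minimize
the number of coded transmissions, each of which is heard by all
neighbors of the sender. Emdin, Guerraoui and Paramonov~\cite{EGP26}
characterize the time for coded broadcast from one root in a general
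graph where all edges can be used at once. There, coding can be strictly
faster than copying. In our model it never is.

Our proofs delete edges from a bipartite graph and compare tight sets,
in the style of Lov\'asz~\cite{Lov70,Lov76}. From~\cite{Traff24} we take
the skips and the idea of one baseblock per processor. The faster
construction in Section~\ref{sec:irregular} builds on the device of
letting two processors act as one, which is due to Ganesan and
Seshadri~\cite{GS05} and to Jia~\cite{Jia09}.

\section{Completing Broadcasts from Arbitrary States}
\label{sec:states}

Throughout, $p\geq 2$ and $B$ is a set of $n\geq 1$ blocks. A
\emph{state} $K$ gives for each processor $r$ the set $K_r\subseteq B$
of blocks that it has. Every block must belong to some $K_r$. In a
round, each processor sends at most one of the blocks that it had before
the round, and receives at most one block. The state is \emph{complete}
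if $K_r=B$ for all $r$. We write $T(K)$ for the least number of rounds
that lead from $K$ to the complete state.

Processor $r$ is a \emph{holder} of a set $X\subseteq B$ if
$K_r\cap X\neq\emptyset$. We stress that one block of $X$ is enough. The
number of holders of $X$ is $h(X)$. We number the skips from the top,
and extend them in both directions:
\[
  \sigma_i=\ceiling{p/2^i}\quad(i\geq 0),\qquad \sigma_i=p\quad(i<0).
\]
Thus $\skips{i}=\sigma_{q-i}$ for $0\leq i\leq q$. Since
$\sigma_{i+1}=\ceiling{\sigma_i/2}$ for $i\geq0$, we have
\begin{equation}
  \label{eq:skips}
  2\sigma_{i+1}-1\leq\sigma_i\leq 2\sigma_{i+1}\qquad(i\geq 0).
\end{equation}
For $d\geq 0$, a state is \emph{$d$-good} if
\begin{equation}
  \label{eq:good}
  h(X)\geq\sigma_{d+1-|X|}\qquad
  \text{for all non-empty } X\subseteq B.
\end{equation}
For the sets with $|X|>d$, this says that no processor lacks more than
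$d$ blocks. In particular, the only $0$-good state is the complete one.

\begin{theorem}
  \label{thm:main}
  A state $K$ can be completed in $d$ rounds if and only if it is
  $d$-good. Equivalently, if $K$ is not complete, then
  \begin{equation}
    \label{eq:formula}
    T(K)=\max_{\substack{\emptyset\neq X\subseteq B\\ h(X)<p}}
    \left(|X|-1+\left\lceil\log_2\frac{p}{h(X)}\right\rceil\right).
  \end{equation}
  For even $p$, this number of rounds can be achieved with the
  processors communicating in disjoint pairs in every round.
\end{theorem}

The two formulations agree, because for $1\leq h<p$ we have
$h\geq\sigma_i$ exactly when $i\geq\ceiling{\log_2(p/h)}$.

We prove the lower bound in a stronger model. In a \emph{coded
schedule}, the blocks are symbols from a finite alphabet $\Sigma$,
$|\Sigma|\geq2$, and a message is one symbol, computed in any way from
what the sender knows. Who sends to whom may depend on $K$, but not on
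the contents of the blocks.

\begin{lemma}
  \label{lem:lower}
  No schedule, coded or not, takes fewer rounds than the right-hand
  side of~\eqref{eq:formula}.
\end{lemma}
\begin{proof}
  Let $X\neq\emptyset$, $h(X)<p$ and $j=\ceiling{\log_2(p/h(X))}$. Fix
  the contents of all blocks outside $X$. The number of processors whose
  knowledge can depend on the contents of $X$ is $h(X)$ at first, and at
  most doubles in a round. Since $2^{j-1}h(X)<p$, some processor knows
  nothing about $X$ after $j-1$ rounds. It has to distinguish between
  $|\Sigma|^{|X|}$ possibilities, and receives one symbol per round. It
  therefore needs $|X|$ more rounds.
\end{proof}

We record some consequences before proving the upper bound.

\begin{observation}
  \begin{enumerate}
  \item If $k<p$ roots have all blocks and the other processors have
    none, then $T(K)=n-1+\ceiling{\log_2(p/k)}$. The case $k=1$ is the
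    classical result.
  \item Let each processor have exactly one of $q+1$ blocks, with
    multiplicities $m_0\leq\cdots\leq m_q$. Then $q$ rounds suffice if
    and only if $m_0+\cdots+m_i\geq\skips{i}$ for all $i$. For $p=17$,
    the baseblocks in~\cite[Table~1]{Traff24} have the partial sums
    $1,2,4,7,11,17$, and the skips are $1,2,3,5,9,17$.
  \item Theorem~\ref{thm:main} applies to the state left by an
    interrupted broadcast, after any processors have failed or joined,
    provided that a copy of each block survives. The root need not
    survive.
  \item It is not enough to look at single blocks and single processors.
    For $p=16$, let two processors have $\{a,b\}$, six have $\{c\}$ and
    eight have nothing. Nobody lacks more than three blocks, and each
    block alone can be broadcast in three rounds. Yet $X=\{a,b\}$ forces
    four rounds.
  \end{enumerate}
\end{observation}

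The upper bound follows by induction from a statement about one round:
\emph{for $d\geq1$, every $d$-good state can be made $(d-1)$-good in one
round}. For the rest of this section, let $K$ be $d$-good with $d\geq1$.
We may assume that $n\geq d+1$, since we can add dummy blocks that all
processors have, and later drop the messages that carry them. So every
$K_r$ is non-empty.

A processor is \emph{urgent} if it lacks exactly $d$ blocks. A
\emph{class} is a maximal set of urgent processors with the same $K_r$.
The $d$ blocks lacked by a class have at least $\sigma_1$ holders, so
\begin{equation}
  \label{eq:class}
  |C|\leq p-\sigma_1=\floor{p/2}\qquad\text{for every class } C.
\end{equation}
A set $X$ with $1\leq|X|\leq d-1$ is \emph{critical} if
$h(X)<\sigma_{d-|X|}$, or equivalently, if $h(X)<p\,2^{|X|-d}$. A round
leads to a $(d-1)$-good state exactly when the following two conditions
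hold.
\begin{enumerate}
\item\label{cond:urgent} Every urgent processor receives a block that it
  did not have.
\item\label{cond:critical} Every critical set $X$ has at least
  $\sigma_{d-|X|}$ holders after the round.
\end{enumerate}

Our rounds are made from the \emph{shift}: we renumber the processors
$0,\ldots,p-1$ in a suitable order, and let $r$ send to
$(r+\sigma_1)\bmod p$. For even $p$, this is a pairwise exchange.

\begin{observation}
  \label{obs:shift}
  The numbers of the two ends of a message in the shift differ by at
  least $\floor{p/2}$. Hence no message has both ends in an interval of
  at most $\floor{p/2}$ processors.
\end{observation}

This settles $d=1$, where there are no critical sets. Number the
processors so that each class is an interval. By~\eqref{eq:class} and
Observation~\ref{obs:shift}, each urgent processor receives from outside
its class, and the sender has the one block that it lacks.

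From now on, $d\geq2$. The round is constructed by
Algorithm~\ref{alg:round}, whose steps are justified in the next four
subsections. It first meets Condition~\ref{cond:critical}, and then
repairs the round to meet Condition~\ref{cond:urgent}.

\begin{algorithm}
  \caption{One round from a $d$-good state $K$ to a $(d-1)$-good state,
    for $d\geq2$ and $n\geq d+1$.}
  \label{alg:round}
  \begin{algorithmic}
    \Procedure{Round}{$K,d$}
    \State $Z\gets$ a set of $d+1$ blocks containing all critical sets
    \Comment Lemma~\ref{lem:core}
    \State $L\gets$ a minimal $d$-good state on $Z$ with
    $L_r\subseteq K_r$ for all $r$
    \Comment Lemma~\ref{lem:thin}
    \State Choose a baseblock $b_r\in L_r$ for each processor $r$
    \State Renumber the processors by baseblock, rarest baseblock first
    \State Let each $r$ send $b_r$ to $(r+\sigma_1)\bmod p$
    \Comment Lemma~\ref{lem:shift}
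    \While{some message has both ends in one class $C$}
    \State Exchange its receiver with that of a message outside $C$
    \Comment Lemma~\ref{lem:exchange}
    \EndWhile
    \State Replace each useless block sent to an urgent processor by a
    new one
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

\subsection{The critical blocks}

However large $n$ is, Condition~\ref{cond:critical} concerns at most
$d+1$ blocks.

\begin{lemma}
  \label{lem:core}
  The union of all critical sets has at most $d+1$ blocks.
\end{lemma}
\begin{proof}
  Suppose that the union has at least $d+2$ blocks. Let $X$ be a
  critical set of maximum size, and let $Y\not\subseteq X$ be critical.
  Then
  \[
    h(X\cup Y)\leq h(X)+h(Y)<p\,2^{|X|+1-d}\leq p .
  \]
  Some processor lacks all of $X\cup Y$, so $|X\cup Y|\leq d$. If
  $|X\cup Y|\leq d-1$, the same inequality makes $X\cup Y$ a critical set
  larger than $X$. Hence $|X\cup Y|=d$. Now~\eqref{eq:good} gives
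  $p/2\leq h(X\cup Y)<p\,2^{|X|+1-d}$, and so $|X|=d-1$ and
  $|Y\setminus X|=1$.

  It follows that there are critical sets $Y_1,Y_2,Y_3$ with
  $Y_i\setminus X=\{c_i\}$ for three different blocks $c_1,c_2,c_3$. The
  set $X\cup Y_1\cup Y_2$ has $d+1$ blocks, so
  $h(X)+h(Y_1)+h(Y_2)\geq p$. If $Y_1$ and $Y_2$ both had at most $d-2$
  blocks, this sum would be less than $p/2+p/4+p/4$. We may thus assume
  that $|Y_1|=d-1$.

  Then any three of the four sets $X,Y_1,Y_2,Y_3$ together have at least
  $d+1$ blocks. This is clear if $X$ is among them, and otherwise they
  contain $Y_1$ and the two further blocks $c_2,c_3$. So every processor
  is a holder of at least two of the four sets, and their numbers of
  holders add up to at least $2p$. But each of the four numbers is less
  than $p/2$, a contradiction.
\end{proof}

We fix a set $Z\subseteq B$ of exactly $d+1$ blocks that contains all
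critical sets. A round is \emph{safe} if the state after it, restricted
to the blocks in $Z$, is $(d-1)$-good. A safe round fulfills
Condition~\ref{cond:critical}.

\subsection{The baseblocks}

In a $d$-good state, a non-empty set is \emph{tight} if it satisfies
\eqref{eq:good} with equality. The next lemma holds for any $d$, and we
will use it both for $d$ and for $d-1$.

\begin{lemma}
  \label{lem:tight}
  Let $X$ and $Y$ be tight sets in a $d$-good state, with
  $|X\cup Y|\leq d+1$ and neither containing the other. Then $X$ and $Y$
  have at most one common holder. If they have one, then $h(X)=h(Y)$ and
  $h(X\cup Y)=2h(X)-1$.
\end{lemma}
\begin{proof}
  Let $|X|\geq|Y|$, so that $h(X)\geq h(Y)$. We have
  $|X|+1\leq|X\cup Y|\leq d+1$. By \eqref{eq:good} and~\eqref{eq:skips},
  \[
    h(X\cup Y)\geq\sigma_{d-|X|}\geq2\sigma_{d+1-|X|}-1=2h(X)-1 .
  \]
  The number of common holders is
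  $h(X)+h(Y)-h(X\cup Y)\leq h(Y)-h(X)+1\leq1$, and it is $1$ only if both
  inequalities are equalities.
\end{proof}

The restriction of $K$ to $Z$ is $d$-good. We take blocks away from
processors, one at a time, for as long as this can be done without
violating~\eqref{eq:good} for a subset of $Z$. Call the resulting state
$L$, and write $\ell(X)$ for the number of holders of $X\subseteq Z$ in
$L$. Since $\ell(Z)=p$, no $L_r$ is empty. Because of the rounding in the
skips, we cannot expect that every processor is left with just one
block, but the exceptions are very restricted. Let $s=\sigma_d$.

\begin{lemma}
  \label{lem:thin}
  If $a$ and $b$ are different blocks in some $L_r$, then
  $\ell(\{a\})=\ell(\{b\})=s$ and $\ell(\{a,b\})=2s-1$. If $s\geq2$, then
  at most one processor has more than one block in $L$, and it has
  exactly two.
\end{lemma}
\begin{proof}
  Write $g(i)=\sigma_{d+1-i}$ for $1\leq i\leq d+1$. We have $g(1)=s$ and
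  $g(i+1)\geq2g(i)-1$. In particular, $g$ is strictly increasing once it
  has reached the value $2$.

  Since $a$ cannot be taken from $r$, there is a tight set $X_a$ in $L$
  with $X_a\cap L_r=\{a\}$. Likewise, there is a tight $X_b$ with
  $X_b\cap L_r=\{b\}$. Neither contains the other, and $r$ is a holder
  of both. By Lemma~\ref{lem:tight}, $r$ is their only common holder, and
  there is a $t$ with $\ell(X_a)=\ell(X_b)=t$ and
  $\ell(X_a\cup X_b)=2t-1$. A block in $X_a\cap X_b$ could only be at
  $r$, but $X_a\cap X_b\cap L_r=\emptyset$. So the two sets are disjoint.

  If $t=1$, then $r$ is the only processor with $a$ or $b$. Thus $s=1$,
  and the first claim holds. If $t\geq2$, then $g(|X_a|)=g(|X_b|)=t$
  shows that the two sets have the same size $i$. Moreover,
  $g(2i)\leq2t-1\leq g(i+1)$, which forces $2i\leq i+1$. Hence
  $X_a=\{a\}$, $X_b=\{b\}$ and $t=s$, and the first claim holds again.

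  Now let $s\geq2$, and call $\{a,b\}$ \emph{shared} if $a\neq b$ and some
  processor has both in $L$. By the first claim, this processor is
  unique. If two different shared pairs overlapped, their three blocks
  would have at most $3s-2<4s-3\leq g(3)$ holders. If they were disjoint,
  their four blocks would have at most $4s-2<8s-7\leq g(4)$ holders. Both
  contradict~\eqref{eq:good}. So there is at most one shared pair, which
  gives the second claim.
\end{proof}

Each processor $r$ now picks any block $b_r\in L_r$ as its
\emph{baseblock}. For $c\in Z$, the \emph{group} $G_c$ is the possibly
empty set of processors with baseblock $c$. For $X\subseteq Z$, we let
$G_X=\bigcup_{c\in X}G_c$.

\begin{observation}
  \label{obs:group}
  Every group has at most $\floor{p/2}$ processors.
\end{observation}
If $L_r=\{c\}$ for all $r\in G_c$, then $G_c$ contains no holder of
$Z\setminus\{c\}$, which has at least $\sigma_1$ holders in $L$.
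Otherwise, Lemma~\ref{lem:thin} and $d\geq2$ give
$|G_c|\leq s\leq\ceiling{p/4}\leq\floor{p/2}$.

\subsection{The communication pattern}

We order the $d+1$ groups by non-decreasing size, and number the
processors group by group in this order. Inside the groups, the order is
arbitrary, with one exception. Suppose that $s\geq2$ and that some
processor $x$ has two blocks in $L$, its baseblock $a$ and another block
$b$. By Lemma~\ref{lem:thin}, $|G_a|=s$ and $|G_b|=s-1$. So $G_a$ has a
position that does not receive from $G_b$ in the shift, and we put $x$
there.

\begin{lemma}
  \label{lem:shift}
  With this numbering, the round in which each processor $r$ sends $b_r$
  to $(r+\sigma_1)\bmod p$ is safe.
\end{lemma}
\begin{proof}
  As $L_r\subseteq K_r$, it suffices to analyze the round starting from
  $L$. Let $\ell'(X)$ be the number of holders of $X$ after it. Clearly
  $\ell'(Z)=p$. Fix a non-empty proper subset $X$ of $Z$, and let
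  $e=d-|X|\geq0$. We must show that $\ell'(X)\geq\sigma_e$.

  Let $\mu(X)$ be the number of messages with at least one end in $G_X$.
  The receiver of such a message is a holder of $X$ after the round, and
  different messages have different receivers. So $\ell'(X)\geq\mu(X)$.
  By Observations~\ref{obs:shift} and~\ref{obs:group}, no message has
  both ends in the same group. Therefore $\mu(\{c\})=2|G_c|$ for each
  $c\in Z$.

  \emph{Case 1: Some message has both ends in $G_X$.} One of its ends has
  number at least $\floor{p/2}$. Let $G_c$ be the last of the groups of
  $X$. The groups after $G_c$ form an interval of at most
  $p-\floor{p/2}-1\leq\floor{p/2}$ processors, so no message has both
  ends in them.

  Consider a message that is not counted by $\mu(X)$. Its ends lie in two
  different groups among the $e+1$ groups of $Z\setminus X$. The earlier
  of the two comes before $G_c$, and is not the last of these $e+1$
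  groups. At most $e$ groups fit this description. Each of them has at
  most $|G_c|$ processors, and thus meets at most $2|G_c|\leq\mu(X)$
  messages. We get $p-\mu(X)\leq e\,\mu(X)$, that is,
  \[
    \mu(X)\geq\frac{p}{e+1}\geq\frac{p}{2^e} .
  \]
  Since $\mu(X)$ is an integer, it is at least $\sigma_e$.

  \emph{Case 2: No message has both ends in $G_X$.} Then
  $\mu(X)=2|G_X|$. If all holders of $X$ in $L$ belong to $G_X$, we have
  $\mu(X)=2\ell(X)\geq2\sigma_{e+1}\geq\sigma_e$.

  Otherwise, some processor $x$ has a block $b\in X$ in $L$, but a
  baseblock $a\notin X$. By Lemma~\ref{lem:thin}, $a$ has $s$ holders,
  and $x$ is one of them. Hence
  \[
    \sigma_e\leq\ell(X\cup\{a\})\leq\ell(X)+s-1 ,
  \]
  and it suffices that $X$ gains $s-1$ holders. For $s=1$ we are done.
  For $s\geq2$, processor $x$ is the only holder of $X$ outside $G_X$.
  The $|G_X|=\ell(X)-1$ messages from $G_X$ all leave $G_X$. Each of them
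  creates a new holder, unless it goes to $x$. If $X=\{b\}$, there are
  $s-1$ such messages, and by our placement of $x$ none goes to $x$. If
  $|X|\geq2$, there are at least $\sigma_{d-1}-1\geq2s-2\geq s$ such
  messages, and at most one goes to $x$.
\end{proof}

\subsection{The urgent processors}

The baseblocks ignore most of what the processors have. It can therefore
happen that a message of the shift has both ends in the same class. We
call such a message \emph{internal}. It is useless whichever block it
carries, so we have to remove all internal messages while keeping the
round safe. A round is \emph{full} if every processor sends one block
and receives one block. The shift is full.

\begin{lemma}
  \label{lem:exchange}
  In a full, safe round, let $y\to x$ be an internal message in the class
  $C$. Then some message has both ends outside $C$. For any such message
  $v\to u$, the two can be replaced by $v\to x$ and $y\to u$, with
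  suitable blocks, so that the round remains full and safe.
\end{lemma}
\begin{proof}
  If $i\geq1$ messages have both ends in $C$, then $|C|-i$ messages leave
  $C$. So $p-2|C|+i$ messages have both ends outside $C$, and this number
  is positive by~\eqref{eq:class}.

  Let $w$ be the block carried by $v\to u$. We let $v$ send $w$ to $x$,
  and $y$ send to $u$ a block $c\in K_y=K_x$ that is yet to be chosen.
  Only $x$ and $u$ are affected. The old round leaves them with $K_x$ and
  $K_u\cup\{w\}$. The new round leaves them with $K_x\cup\{w\}$ and
  $K_u\cup\{c\}$. Thus a set $X$ has at most one holder fewer after the
  new round than after the old one. It has fewer only if $u$ ceases to be
  a holder and $x$ does not become a new one, which requires
  $c\notin X$ and
  \begin{equation}
    \label{eq:danger}
    w\in X,\qquad X\cap K_u=\emptyset,\qquad X\cap K_x\neq\emptyset .
  \end{equation}

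  Let $K'$ be the state after the old round, restricted to $Z$. It is
  $(d-1)$-good. Call $X\subseteq Z$ \emph{dangerous} if it
  satisfies~\eqref{eq:danger} and is tight in $K'$, that is, has exactly
  $\sigma_{d-|X|}$ holders in $K'$. The new round is safe if $c$ belongs
  to every dangerous set.

  Let $X$ and $Y$ be dangerous. In $K$, processor $u$ lacks all of
  $X\cup Y$, so $|X\cup Y|\leq d$. In $K'$, the two different processors
  $x$ and $u$ are common holders of $X$ and $Y$. By
  Lemma~\ref{lem:tight}, applied to $K'$ and $d-1$, one of the two sets
  contains the other. So the dangerous sets form a chain. The smallest
  of them meets $K_x$ by~\eqref{eq:danger}, and we choose $c$ in the
  intersection. If there is no dangerous set, any $c\in K_x$ will do.
\end{proof}

We can now complete the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By Lemma~\ref{lem:lower} and induction on $d$, it remains to find a
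  round that fulfills Conditions~\ref{cond:urgent}
  and~\ref{cond:critical} for $d\geq2$. Start with the full, safe round
  of Lemma~\ref{lem:shift}, and apply Lemma~\ref{lem:exchange} while
  there is an internal message. The two new messages each have exactly
  one end in $C$, so the number of internal messages decreases.

  In the end, every urgent processor $x$ receives from a processor $y$
  with $K_y\neq K_x$. Since $|K_y|\geq n-d=|K_x|$, processor $y$ has a
  block that $x$ lacks. If the block sent by $y$ is already in $K_x$, we
  replace it by such a block. This takes nothing away from the resulting
  state, so the round is still safe. Both conditions now hold.

  For even $p$, the shift consists of pairwise exchanges. With $y\to x$
  and $v\to u$, such a round also contains $x\to y$ and $u\to v$. We
  apply Lemma~\ref{lem:exchange} to the first two messages and then at
  once to the other two. This replaces the pairs $\{x,y\}$ and $\{u,v\}$
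  by $\{x,v\}$ and $\{y,u\}$, so the round still consists of pairwise
  exchanges.
\end{proof}

\subsection{The schedule computation}

A function $f$ on the subsets of a finite set is \emph{submodular} if
$f(X)+f(Y)\geq f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. An integer-valued
submodular function that can be evaluated in polynomial time can be
minimized in polynomial time~\cite{Sch00}.

\begin{theorem}
  \label{thm:poly}
  Given a state $K$, the number $T(K)$ and a schedule as in
  Theorem~\ref{thm:main} can be computed in time polynomial in $n$ and
  $p$.
\end{theorem}
\begin{proof}
  The function $h$ is submodular. For $i\geq0$, the difference
  $\sigma_i-\sigma_{i+1}=\floor{\sigma_i/2}$ is non-increasing in $i$.
  Hence $\sigma_{j-t}$ is a convex function of $t$ for $1\leq t\leq j$.
  For a set $W$ with $|W|\leq j$ and a block $b\in W$, the function
  $h(X)-\sigma_{j-|X|}$ is therefore submodular on the sets $X$ with
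  $b\in X\subseteq W$, and we can find its minimum.

  To test whether a state is $d$-good, we first check that no processor
  lacks more than $d$ blocks. A set that violates~\eqref{eq:good} lies in
  $B\setminus K_r$ for some $r$. So we minimize with $j=d+1$ and
  $W=B\setminus K_r$, for all $r$ and all $b\in W$. Since $T(K)\leq n-1+q$
  by~\eqref{eq:formula}, this test finds $T(K)$. It also lets us compute
  $L$, and choose the block $c$ in Lemma~\ref{lem:exchange} by trying all
  candidates.

  To decide whether a block $b$ lies in a critical set, we minimize with
  $j=d$, for all $r$ and all maximal sets $W\subseteq B\setminus K_r$
  with $b\in W$ and $|W|\leq d-1$. The answer is yes exactly if one of
  the minima is negative. As $|B\setminus K_r|\leq d$, there are at most
  $d$ such sets for each $r$. This gives $Z$. The rest of
  Algorithm~\ref{alg:round} is a sorting step and at most $p$ exchanges.
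\end{proof}

Two of the assumptions in Theorem~\ref{thm:main} cannot be dropped.

\begin{observation}
  \label{obs:limits}
  \begin{enumerate}
  \item No sparse communication graph is optimal for all states. Let a
    processor have fewer than $\floor{p/2}$ incoming neighbors. Give a
    single block to everybody except this processor and these neighbors.
    Then $T(K)=1$, but the graph needs at least two rounds.
  \item Pairwise exchanges do not always suffice for odd $p$. Three
    processors with one block each have $T(K)=2$. They need six
    messages, and hence three rounds of pairwise exchanges.
  \end{enumerate}
\end{observation}

\section{Irregular All-Broadcast and Reduce-Scatter}
\label{sec:irregular}

In the irregular all-broadcast problem, each block starts at exactly one
processor, its \emph{owner}. Processor $r$ owns $n_r\geq0$ blocks, and
is a \emph{source} if $n_r>0$. In the corresponding reduce-scatter
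problem, every processor has an input for each of the $n$ blocks. The
$p$ inputs for a block are to be combined by an arbitrary associative and
commutative operator, and the result delivered to the owner. Here a
message carries one partial result for one block.

The two problems take the same number of rounds. An all-broadcast
schedule without redundant messages delivers each block along a spanning
tree rooted at its owner. Running it backwards performs the reductions,
as observed in~\cite{Traff24}. Conversely, in a reduce-scatter schedule
each input reaches the owner along a chain of messages for its block. So
the reversed schedule is an all-broadcast.

Lemma~\ref{lem:lower} applies, and the bound can in this case be met
without any submodular minimization. An \emph{echo schedule} is an
all-broadcast schedule with a stronger guarantee. Each source $r$ marks
one of its own blocks, $z_r$. Every processor must then receive every
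block exactly once, \emph{including the blocks that it owns}, except
that a source $r$ does not receive $z_r$. A processor may send to itself,
which counts as its send and its receive operation for the round.

\begin{lemma}
  \label{lem:ring}
  If there are $k\geq1$ processors and all are sources, there is an echo
  schedule with $n-1$ rounds. In it, processor $r$ has all blocks after
  $n-n_r$ rounds.
\end{lemma}
\begin{proof}
  We use the pipelined ring~\cite{TRS08}. Number the blocks so that $r$
  owns $o_r,\ldots,o_{r+1}-1$, where $o_0=0$ and $o_k=n$, and mark
  $z_r=o_{r+1}-1$. In round $t=0,\ldots,n-2$, processor $r$ sends block
  $(o_r+t)\bmod n$ to processor $(r-1)\bmod k$. It thus receives block
  $(o_{r+1}+t)\bmod n$. These are first the $n-n_r$ blocks of the others,
  and then its own except $z_r$. The block that $r$ sends is its own if
  $t<n_r$, and was otherwise received in round $t-n_r<t$.
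\end{proof}

The next lemma uses the pairing device of~\cite{GS05,Jia09}. The echo is
what lets us apply it to the sources as well, and to do so repeatedly.

\begin{lemma}
  \label{lem:split}
  An echo schedule for $p'$ processors can be turned into an echo
  schedule with one more round for any $p''$ processors,
  $p'\leq p''\leq2p'$. The added processors own no blocks.
\end{lemma}
\begin{proof}
  Replace $p''-p'$ of the processors by pairs. A pair consists of $u$,
  which owns the blocks of the old processor, and a new processor $v$.
  The other processors act as before.

  Consider one pair. Let $R$ be the set of blocks that the old processor
  has received so far. If it is a source, we regard its marked block as
  received at the start, both by it and by $u$. Each member has at most
  one \emph{private} block, $\pi_u$ or $\pi_v$, and these are different
  blocks of $R$. We maintain that $u$ has received exactly the blocks of
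  $R$ other than $\pi_v$, and $v$ exactly those other than $\pi_u$, each
  once. At the start, $\pi_u$ is the marked block, if any, and there is
  no $\pi_v$.

  Suppose that in some round the old processor sends $c$ and receives
  $c'$. Either may be absent. If $c$ is the private block of $v$, then
  $v$ does the sending. Otherwise $u$ does, which is possible because $c$
  is owned by $u$ or is a block of $R$ other than $\pi_v$. The other
  member receives $c'$, and passes its private block, if any, to the
  sending member. Then $c'$ becomes its new private block, and it has
  none if $c'$ is absent. Each member sends and receives at most once.
  Since $c'$ was not in $R$, the invariant is maintained. This also
  covers a message from the old processor to itself, which now goes from
  one member to the other.

  When the old schedule ends, $R=B$. In the additional round, the members
  of each pair exchange their private blocks.
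\end{proof}

\begin{theorem}
  \label{thm:irregular}
  With one block per message, irregular all-broadcast of $n$ blocks from
  $k$ sources to $p$ processors takes exactly
  \[
    n-1+\ceiling{\log_2(p/k)}\quad\text{rounds if } k<p,
    \qquad
    n-\min_r n_r\quad\text{rounds if } k=p.
  \]
  The same holds for reduce-scatter with an associative and commutative
  operator. From $n_0,\ldots,n_{p-1}$, each processor can compute its
  part of an optimal schedule without communication, in $O(p)$ steps per
  round.
\end{theorem}
\begin{proof}
  For $k=p$, some processor has to receive $n-\min_r n_r$ blocks, and the
  ring of Lemma~\ref{lem:ring} can be stopped after that many rounds.

  For $k<p$, let $j=\ceiling{\log_2(p/k)}$. The lower bound is
  Lemma~\ref{lem:lower} with $X=B$. For the upper bound, note that
  $\sigma_j\leq k<\sigma_{j-1}$, so each number in the sequence
  $k,\sigma_{j-1},\ldots,\sigma_1,\sigma_0=p$ is at most twice its
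  predecessor. We start with the ring on the $k$ sources, and apply
  Lemma~\ref{lem:split} $j$ times along this sequence. The result has
  $n-1+j$ rounds. Dropping the messages that return a block to its owner
  leaves a schedule without redundant messages, which can be reversed.

  A round of the ring is computed in $O(k)$ steps. A round at any later
  level is computed from the same round at the previous level and the
  private blocks, in constant time per processor of that level. The total
  is $O(k+\sigma_{j-1}+\cdots+\sigma_0)=O(p)$ steps per round. For
  reduce-scatter, a processor records its own operations and performs
  them in reverse order.
\end{proof}

For $k<p$, it is thus irrelevant how the blocks are divided among the
sources. Giving every source a copy of all blocks would not save a round
either.

To compare with~\cite{Traff24}, cut each contribution into $n$ pieces,
so that a packed message has about the size of one block. The circulant
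algorithm then takes $n-1+q$ rounds. Theorem~\ref{thm:irregular} saves
at least $\floor{\log_2k}$ of them, and needs no packing. The comparison
assumes that the contributions consist of whole blocks. If many of them
are much smaller than a block, it pays to concatenate them as
in~\cite{Traff24}, and this is outside our model.

\section{Summary}

We gave an exact formula for the number of rounds needed to complete a
broadcast from any known distribution of equal-sized blocks, in a fully
connected, one-ported system with one block per message. The only
obstacle to finishing in time is a set of blocks with too few holders,
and the numbers of holders required are the skips of the circulant
broadcast graph. Optimal schedules need no coding and can be computed in
polynomial time. For irregular all-broadcast and commutative
reduce-scatter, they can be computed in $O(p)$ steps per round.

The algorithms have not been implemented, and the general one is too
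expensive to run inside a collective operation as it stands. By
Observation~\ref{obs:limits}, a fixed, sparse communication graph cannot
be optimal for all states. It remains open whether the schedules of
Theorem~\ref{thm:irregular} can be computed in time polylogarithmic in
$p$ per processor and round, and what the exact optimum is for pairwise
exchanges when $p$ is odd.

\end{document}
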